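\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\AJA}{\mathit{AJA}}
\newcommand{\CAP}{\mathit{Cap}}

\title{A Short Optimality Proof for Flow Network Scheduling\\ of Periodic Real-time Tasks on Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \textit{fn-EDF}, the online flow network scheduler of Cho and Easwaran for synchronous periodic implicit-deadline tasks on identical processors with free preemption and migration. At each job arrival, it plans only the active jobs and reserves capacity for future jobs according to a \textit{reference schedule}. The reference is the fluid schedule on the continuous-time model and the boundary-fair (BF) schedule on the discrete-time model. Their main result is that, if the reference is feasible, every planning problem has a solution and no deadline is missed. They prove it separately for the two models, in the discrete case by decomposing and recomposing a flow network over the hyper-period. We give one short proof for both models, without auxiliary lemmas. It keeps a single feasible schedule of running rates and edits it in place. Integrating the rates gives a solution of the current problem, and any solution can be written back as rates. Optimality up to full utilization follows. On the discrete-time model, this last step uses the published optimality of BF, as it does in the original work.

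\medskip
\noindent\textbf{Keywords} Real-time scheduling $\cdot$ Multiprocessors $\cdot$ Flow networks $\cdot$ Recursive feasibility
\end{abstract}

\section{Introduction}\label{sec:introduction}

A real-time scheduler for a multiprocessor has to respect three requirements together. Every job must finish by its deadline, the total load must fit on the processors, and no job may run on two processors at once. For a finite set of jobs, these requirements form a flow problem \citep{h1974}. For periodic tasks, that problem spans the hyper-period, which is usually too long to handle at run time.

\citet{ce2018} showed that a much smaller problem suffices. Their scheduler plans only the currently active jobs, executes the plan until the next arrival, and plans again. It may advance or delay work far beyond each task's fair share, and yet it is optimal in the following sense.

\begin{definition}(\textit{RT-optimality})
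A scheduler for $M$ processors is \textit{RT-optimal} if it meets all deadlines of every task set whose individual utilizations are at most $1$ and whose total utilization is at most $M$.
\end{definition}

The point to be proved is that no choice made now can leave a later planning problem without a solution. This study gives a short proof of that fact.

\subsection{Motivational example}\label{sec:example}

Consider four tasks on two processors, in continuous time. Task $\tau_1$ needs $1$ time unit in every period of length $2$. Each of $\tau_2,\tau_3,\tau_4$ needs $3$ units in every period of length $6$. Running every task at rate $1/2$ meets all deadlines. This \textit{fluid schedule} is the left part of Table~\ref{tbl:example}.

\begin{table}[h]
\centering
\caption{One schedule of running rates, edited in place. The bold entries have just been overwritten.}
\label{tbl:example}
\smallskip
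\begin{tabular}{|c|ccc|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{Initially} & \multicolumn{3}{c|}{After planning at $0$} & \multicolumn{3}{c|}{After planning at $2$}\\
Task & $[0,2)$ & $[2,4)$ & $[4,6)$ & $[0,2)$ & $[2,4)$ & $[4,6)$ & $[0,2)$ & $[2,4)$ & $[4,6)$\\
\hline
$\tau_1$ & 1/2 & 1/2 & 1/2 & \textbf{1/2} & 1/2 & 1/2 & 1/2 & \textbf{1/2} & 1/2\\
$\tau_2$ & 1/2 & 1/2 & 1/2 & \textbf{1} & \textbf{1/4} & \textbf{1/4} & 1 & \textbf{1/2} & \textbf{0}\\
$\tau_3$ & 1/2 & 1/2 & 1/2 & \textbf{1/2} & \textbf{1/2} & \textbf{1/2} & 1/2 & \textbf{1/2} & \textbf{1/2}\\
$\tau_4$ & 1/2 & 1/2 & 1/2 & \textbf{0} & \textbf{3/4} & \textbf{3/4} & 0 & \textbf{1/2} & \textbf{1}\\
\hline
\end{tabular}
\end{table}

At time $0$, the active deadlines cut time into the windows $[0,2)$ and $[2,6)$. The scheduler reserves rate $1/2$ in the second window for the future jobs of $\tau_1$. Suppose that it gives the active jobs $1,2,1,0$ units in the first window and gives $\tau_2,\tau_3,\tau_4$ respectively $1,2,3$ units in the second. Dividing by the window lengths, we obtain the middle part of the table, which is again a feasible schedule.

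At time $2$, a new job of $\tau_1$ arrives, and its deadline splits $[2,6)$ in two. The planning problem now has different variables and different capacities. Nevertheless, the middle part already contains a solution: multiply its last two columns by their lengths and set aside the entry of $\tau_1$ in $[4,6)$, which is still reserved. The scheduler may prefer another solution, such as the one in the right part, and we overwrite the table again. The general proof consists of these two operations, reading and writing.

\subsection{Contribution}

We work in the task model of \citet{ce2018}, namely synchronous periodic implicit-deadline tasks with integer parameters on identical processors. Our contributions are as follows.

(1) We prove their two feasibility theorems by a single argument (Theorem~\ref{thm:main}). It assumes only that the reference schedule is feasible, and it allows an arbitrary choice of solution at every step. Simultaneous arrivals and split windows need no separate treatment.

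(2) We deduce the RT-optimality of fn-EDF on both time models (Corollary~\ref{cor:optimal}). On the discrete-time model, the hypothesis of Theorem~\ref{thm:main} is supplied by the optimality of the subroutine BF \citep{zqmm2011}, which we cite and do not reprove. Any other feasible integral reference can take the place of BF.

The results are due to Cho and Easwaran, and so is the idea of keeping the previous solution while giving each new job its reserved share. The simplification comes from storing all solutions in one schedule on a fixed time axis, so that successive planning problems never have to be compared. Table~\ref{tbl:comparison} shows what is replaced. Its numbering is that of the arXiv version of their paper, to which all our comparisons refer.

\begin{table}[h]
\centering
\caption{Comparison of the proofs}
\label{tbl:comparison}
\smallskip
\begin{tabular}{|l|p{7.6cm}|l|}
\hline
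\textbf{Time model} & \textbf{Cho and Easwaran} & \textbf{This study}\\
\hline
Continuous & Lemma 1 and Theorem 1: a candidate solution is checked against the re-indexed constraints & Theorem~\ref{thm:main}\\
\hline
Discrete & Lemmas 2--4, Propositions 1--2 and Theorem 3: decomposition, node removal and composition of hyper-period networks & The same proof\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:algorithms} defines the schedulers and contains the proof. Section~\ref{sec:discussion} discusses the role of BF and other arrival patterns. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Scheduling Algorithms}\label{sec:algorithms}

\subsection{System model}

There are $N$ tasks and $M$ identical processors. Task $\tau_i$ has an integer execution time $C_i$ and an integer period $P_i$, with $0<C_i\le P_i$. Its $j$th job must execute for $C_i$ time units in $[(j-1)P_i,\,jP_i)$. Jobs may be preempted and migrated at no cost, but a job uses at most one processor at a time. On the \textit{discrete-time model}, processors change jobs only at integer times. On the \textit{continuous-time model}, there is no such restriction. We write $u_i=C_i/P_i$ and $U=\sum_i u_i$.

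A \textit{boundary} is a time at which some job arrives, and a \textit{slice} is the half-open interval between two consecutive boundaries. The \textit{active} job of $\tau_i$ at time $t$ is the one whose interval contains $t$, even if it has already finished. Its deadline is $d_i(t)$ and its remaining execution time is $c_i(t)$. Note that $d_i(t)$ is nondecreasing in $t$ and that the first boundary after $t$ is $\min_i d_i(t)$.

\begin{definition}(\textit{Rate schedule})
A \textit{rate schedule} $x$ consists of real functions $x_1,\dots,x_N$ on $[0,\infty)$, each constant on every slice. For an interval $I$, let $x_i[I]=\int_I x_i(s)\,ds$. We call $x$ \textit{feasible} if
\begin{align}
x_i[I]&=C_i && \text{for the interval $I$ of every job of every task $\tau_i$,} \tag{F1}\\
\textstyle\sum_i x_i(s)&\le M && \text{for all $s$,} \tag{F2}\\
0\le x_i(s)&\le 1 && \text{for all $i$ and $s$.} \tag{F3}
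\end{align}
\end{definition}

Averaging a valid schedule that meets all deadlines over each slice gives a feasible rate schedule. A schedule specified only over the hyper-period $H=\mathrm{lcm}(P_1,\dots,P_N)$ is understood to repeat with period $H$.

\subsection{Problem formulation}\label{sec:formulation}

The scheduler uses a fixed rate schedule $r$, the \textit{reference}. At a boundary $t$, it chooses points $t=b_0<b_1<\dots<b_K=\max_i d_i(t)$, which define \textit{windows} $W_k=[b_{k-1},b_k)$ of length $l_k$. The two time models differ as follows.

\begin{itemize}
\item \textit{Continuous time.} The reference is the fluid schedule $r_i\equiv u_i$. The points $b_1,\dots,b_K$ are the distinct deadlines $d_i(t)$.
\item \textit{Discrete time.} The reference is \textit{integral}, meaning that $r_i[I]$ is an integer for every task and every slice $I$. In fn-EDF, $r_i[I]$ is the time that BF, run on its own from time $0$, allocates to $\tau_i$ in $I$. The points $b_1,\dots,b_K$ are all the boundaries in $(t,\max_i d_i(t)]$, so every window is a slice.
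\end{itemize}

On both models, every window is a union of slices, $W_1$ is a single slice, and $r_i$ has a constant value $r_{i,k}$ on $W_k$. Let $J_k=\{i : b_k\le d_i(t)\}$. Since $d_i(t)$ is one of $b_1,\dots,b_K$, the windows with $i\in J_k$ partition $[t,d_i(t))$ and the other windows lie in $[d_i(t),\infty)$. In particular, $J_1$ contains every task.

The problem for the \textit{active job area}, $\AJA(t)$, has a variable $X_{i,k}$ for each $k$ and each $i\in J_k$. Its constraints express job completion, processing capacity, and no intra-task parallelism:
\begin{align}
\sum_{k:\,i\in J_k} X_{i,k}&=c_i(t) && \text{for all $i$,} \tag{JCC}\\
\sum_{i\in J_k} X_{i,k}&\le \CAP(W_k):=\Bigl(M-\sum_{i\notin J_k} r_{i,k}\Bigr)\,l_k && \text{for all $k$,} \tag{PCC}\\
0\le X_{i,k}&\le l_k && \text{for all $k$ and $i\in J_k$.} \tag{NIP}
\end{align}

The scheduler selects any solution, an integral one on the discrete-time model, and runs each $\tau_i$ for $X_{i,1}$ time units in $W_1$. It then repeats the procedure at the next boundary $b_1$.

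The execution in $W_1$ follows the wrap-around rule of \citet{m1959}. Lay the amounts $X_{i,1}$ end to end and cut the line into pieces of length $l_1$, one per processor. By (PCC), $M$ pieces suffice. By (NIP), the two parts of a task that is cut do not overlap in time. Integral amounts give integral switching times.

\subsection{Flow network model}\label{sec:flow}

To find a solution, form a network with an edge of capacity $c_i(t)$ from the source to $\tau_i$, an edge of capacity $l_k$ from $\tau_i$ to $W_k$ for $i\in J_k$, and an edge of capacity $\CAP(W_k)$ from $W_k$ to the sink. The solutions of $\AJA(t)$ are exactly the flows that saturate all source edges. Hence, whenever a solution exists, every maximum flow is a solution.

The algorithm fn-EDF selects a maximum flow of minimum cost, with edge costs that favor early deadlines. On the discrete-time model, all capacities are integers. A network with integer capacities has an integral minimum-cost maximum flow \citep{amo1993}, and fn-EDF takes such a flow. Thus fn-EDF is an instance of the scheduler of Section~\ref{sec:formulation}, and its costs play no further role.

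\subsection{RT-optimality on both time models}

\begin{theorem}\label{thm:main}
On either time model, assume that the reference $r$ is feasible. Then $\AJA(t)$ has a solution at every boundary $t$, whichever solutions were selected earlier. On the discrete-time model, it has an integral solution. Every job meets its deadline.
\end{theorem}

\begin{proof}
We keep a rate schedule $x$, initially equal to $r$, and maintain the following at each boundary $t$:
\begin{itemize}
\item[(A)] $x$ is feasible;
\item[(B)] in each slice $I$ before $t$, each task $\tau_i$ has executed for exactly $x_i[I]$ time units;
\item[(C)] $x_i=r_i$ on $[d_i(t),\infty)$ for each $i$.
\end{itemize}
These hold at $t=0$. Assume that they hold at $t$. From (F1) and (B), and from (C), respectively,
\begin{align}
\int_t^{d_i(t)}x_i(s)\,ds&=c_i(t) && \text{for all $i$,} \label{eqt:remaining}\\
x_i&=r_{i,k}\ \text{ on } W_k && \text{for $i\notin J_k$.} \label{eqt:reserved}
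\end{align}

\textit{Reading.} The numbers $x_i[W_k]$, $i\in J_k$, solve $\AJA(t)$. Indeed, (JCC) is Equation~\ref{eqt:remaining}, and by Equation~\ref{eqt:reserved}, (PCC) and (NIP) are (F2) and (F3) integrated over $W_k$. On the discrete-time model, where windows are slices, each $x_i[W_k]$ is either its initial value $r_i[W_k]$ or an entry of an earlier solution written as below, so it is an integer.

\textit{Writing.} Let $X$ be the solution that the scheduler selects. For each $k$ and $i\in J_k$, overwrite $x_i$ on $W_k$ with the constant $X_{i,k}/l_k$. This changes $x_i$ only on $[t,d_i(t))$. Its integral there is still $c_i(t)$ by (JCC), so (F1) is preserved. By Equation~\ref{eqt:reserved}, (PCC) and (NIP) divided by $l_k$ give (F2) and (F3) on $W_k$. Thus (A) still holds. The scheduler runs $\tau_i$ for $X_{i,1}=x_i[W_1]$ time units in the slice $W_1$, so (B) holds at $b_1$. Since $d_i(b_1)\ge d_i(t)$, so does (C).

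By induction, (A)--(C) hold at every boundary. The deadline of a job of $\tau_i$ is a boundary, and there (B) and (F1) show that the job has received $C_i$ time units.
\end{proof}

With the fluid reference, this is Theorem 1 of \citet{ce2018}. With the BF reference, it is their Theorem 3. As in their work, it remains to observe that the references are feasible.

\begin{corollary}\label{cor:optimal}
For synchronous periodic implicit-deadline tasks, fn-EDF is RT-optimal on both the continuous-time and the discrete-time model.
\end{corollary}

\begin{proof}
Let $U\le M$. The fluid schedule is feasible because $u_iP_i=C_i$, $\sum_i u_i\le M$ and $0\le u_i\le1$. For BF we use the theorem of \citet{zmm2003,zqmm2011}: if $u_i\le1$ for all $i$ and $U\le M$, then BF produces a valid discrete-time schedule in which each job of $\tau_i$ receives exactly $C_i$ time units between its arrival and its deadline. Its slice averages therefore form a feasible integral reference. Theorem~\ref{thm:main} and Section~\ref{sec:flow} complete the proof.
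\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} uses neither the fairness of BF nor its priority rules. If offline preparation is acceptable, BF can be removed altogether by an argument that goes back to \citet{bcpv1996}. Form a network with one node per job and one per slice in $[0,H)$. Join the source to each job of $\tau_i$ with capacity $C_i$, each job to every slice $I$ in its interval with capacity $|I|$, and each slice $I$ to the sink with capacity $M|I|$. If $U\le M$, the amounts $u_i|I|$ define a flow that saturates the source edges. Since the capacities are integers, some integral flow does so too, and it is a feasible integral reference. This gives an RT-optimal discrete-time scheduler without any appeal to BF. The benefit of BF is that it supplies a reference online.

The proof also does not use periodicity. Let each task be a sequence of jobs, known in advance, with integer parameters and with intervals that partition $[0,\infty)$. Replace $C_i$ by the execution time of the job concerned, and take the windows to be slices. Then the proof applies unchanged to any feasible reference, integral in the discrete case. Offsets and constrained deadlines fit this description once the gaps are filled with jobs of execution time zero. We make no claim about sporadic tasks, whose future boundaries are unknown.

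\section{Related work}\label{sec:related}

\citet{h1974} expressed preemptive multiprocessor scheduling with arrival times and deadlines as a flow problem, and \citet{m1959} gave the rule for realizing an allocation within one interval. \citet{bcpv1996} introduced proportionate fairness and derived the existence of fair integral schedules from flow integrality. BF \citep{zmm2003,zqmm2011} enforces fairness only at boundaries. U-EDF \citep{nbngm2012} gives up fairness on the continuous-time model while reserving capacity for future jobs in proportion to utilization.

The closest work is \citet{ce2018}. Their continuous-time proof builds a candidate solution from the previous solution and the fluid share of the new job. Its induction step is written out for a single arrival whose deadline comes after all the others, so that the old windows survive. Section~\ref{sec:example} shows a step of a different kind, which rates handle automatically. Their discrete-time proof splits a hyper-period network into an active part and a future part, removes the first window, and merges the parts, noting that the future part retains its BF flow. Condition (C) corresponds to that observation, and overwriting replaces the three network operations. We are not aware of another proof of these theorems.

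The general pattern is known in model predictive control as \textit{recursive feasibility} \citep{mrrs2000}. There, the rest of the previous plan, continued by a fixed admissible policy, shows that the next problem is solvable. The reference schedule plays the part of that policy here.

\section{Conclusion}\label{sec:conclusion}

We gave one proof of the feasibility theorems for fn-EDF on the continuous-time and discrete-time models. Given a feasible reference, each planning step replaces a part of one feasible rate schedule, and the current content of that part is always an admissible choice. The scheduler can therefore select among the solutions by any criterion without endangering a deadline.

\end{document}
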